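# A short proof of the limit theorem for do-validation and other combined bandwidth selectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mammen, Martínez Miranda, Nielsen and Sperlich showed that weighted averages of rescaled crossvalidation bandwidths are asymptotically normal around both the ISE-optimal and the MISE-optimal bandwidth. Their proof relies on the uniform expansions of Hall and Marron (1987). We give a short, self-contained proof of the full theorem, with every criterion minimized over all positive bandwidths. It covers compactly supported second order kernels $L$ for which $uL(u)$ is Lipschitz. The density is bounded and has two bounded integrable derivatives, the second being Hölder continuous with exponent above $1/2$. One weighted integral of the derivative of the criterion gives both the rate and the linear expansion of the minimizer, and pointwise variance bounds suffice to control it.

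**Keywords:** bandwidth choice, crossvalidation, do-validation, asymptotic normality.

## 1 Introduction

Least-squares crossvalidation goes back to Rudemo (1982) and Bowman (1984). Hall (1983) and Stone (1984) proved its asymptotic optimality, and Hall and Marron (1987) found the normal limit of the selected bandwidth, whose relative error is of order $n^{-1/10}$. This slow rate motivated onesided crossvalidation (Hart and Yi, 1998) and indirect crossvalidation (Savchuk, Hart and Sheather, 2010). Mammen, Martínez Miranda, Nielsen and Sperlich (2010, 2011) obtained the limit distribution for weighted averages of such bandwidths. Do-validation, the average of the two onesided selectors, is their main example. We reprove their Theorem 1, as formulated in the 2010 preprint (MMNS hereafter).

MMNS take their stochastic expansions from the argument of Hall and Marron, remarking that it extends to kernels that are asymmetric and discontinuous at zero. That argument solves the first order condition at a random bandwidth, so it needs uniform control of the derivative of the criterion. It starts from the optimality theory of Hall and Stone. It then bounds moments of arbitrarily high order of the derivative and its increments, passes to suprema through a lattice, and proves a preliminary rate before reaching the expansion.

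The proof below needs none of these steps, because it compares values of the criterion. After rescaling, each criterion equals a fixed convex function $\kappa\ge0$ with $\kappa(1)=0$, plus a random affine function with slope of order $\varepsilon\asymp n^{-1/10}$, plus a remainder $\int_1^t r$. As $\kappa$ is monotone on each side of $1$,

$$\Big|\int_1^t r\Big|\le\{\varepsilon^2+\kappa(t)\}\,\Gamma,\qquad \Gamma=\int\frac{|r(s)|}{\varepsilon^2+\kappa(s)}\,ds. \tag{1}$$

The variable $\Gamma$ does not depend on $t$, and its mean is an integral of pointwise moments. Showing that $\mathrm E\Gamma\to0$ settles the exclusion of small bandwidths, the rate and the expansion together. The same calculation serves the ISE, the MISE and crossvalidation. The only limit theorem we quote is the martingale central limit theorem.

Several ingredients are borrowed. Comparing a minimizer with that of an approximating quadratic is standard; see Pollard (1985) and Hjort and Pollard (1993). Bounds shaped like (1) appear in Kim and Pollard (1990), where they come from maximal inequalities. Bounding increments by the integral of a derivative is the classical one-dimensional Sobolev argument. Lee, Ryu, Lee and Jeon (2026) also work with almost-everywhere bandwidth derivatives, in a study of the first order behavior of crossvalidation on manifolds. Our Step 5 is the martingale argument of Hall (1984) with a linear term added; Jammalamadaka and Janson (1986) give general results of this kind. The contribution here is the use of (1) in place of the uniform theory, which we have not found in earlier proofs.

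Section 2 defines the selectors and Section 3 states the theorem. The Appendix contains the complete proof.

## 2 The class of combined bandwidth selectors

Let $X_1,\dots,X_n$ be independent with density $f$. Write $R_g=\int g^2$ and $\mu_l(g)=\int u^lg(u)\,du$. For a kernel $L$ put

$$\widehat f_{h,L}(x)=\frac1{nh}\sum_{i=1}^nL\Big(\frac{X_i-x}{h}\Big).$$

The integrated squared error (ISE), its mean (MISE) and, when $L(0)=0$, the crossvalidation criterion are

$$\Delta_L(h)=\int(\widehat f_{h,L}-f)^2,\qquad \mathrm M_L(h)=\mathrm E\Delta_L(h),\qquad \mathrm{CV}_L(h)=\int\widehat f_{h,L}^{\,2}-\frac2n\sum_{i=1}^n\widehat f_{h,L}(X_i).$$

Fix kernels $K,L_1,\dots,L_J$ with $L_j(0)=0$. Let $\widetilde h$, $h_0$ and $\widehat h_j$ minimize $\Delta_K$, $\mathrm M_K$ and $\mathrm{CV}_{L_j}$ over $(0,\infty)$. The proof shows that minimizers exist with probability tending to one, and any measurable choice may be used. Put

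$$c_1=R_K,\quad c_2=\mu_2(K)^2,\quad c_{1,j}=R_{L_j},\quad c_{2,j}=\mu_2(L_j)^2,\quad d_j=\Big(\frac{c_1}{c_{1,j}}\frac{c_{2,j}}{c_2}\Big)^{-1/5}.$$

For real weights with $\sum_jw_j=1$, the combined selector and its version with the oracle bandwidth $h_0$ are

$$\widehat h=\sum_{j=1}^Jw_j\frac{\widehat h_j}{d_j},\qquad \widehat h_0=\sum_{j=1}^{J-1}w_j\frac{\widehat h_j}{d_j}+w_Jh_0 .$$

Do-validation has $J=2$, equal weights, and the left and right onesided local linear kernels.

## 3 Asymptotic theory

We make the following assumptions.

**(A1)** Each $L\in\{K,L_1,\dots,L_J\}$ is bounded and compactly supported, with $\mu_0(L)=1$, $\mu_1(L)=0$ and $\mu_2(L)\ne0$. The function $u\mapsto uL(u)$ is Lipschitz, and $L_j(0)=0$ for all $j$.

**(A2)** The density $f$ is bounded and twice differentiable, with $f'$ and $f''$ bounded and integrable. Moreover $f''$ is Hölder continuous with an exponent $\alpha>1/2$.

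Assumption (A2) is that of MMNS. The conditions $\mu_0(L)=1$ and $\mu_2(L)\neq0$ are implicit there, the latter being needed to define the constants.

Our smoothness condition in (A1) is weaker than theirs. They require a Hölder continuous derivative on each open half-line. With compact support this makes $L$ Lipschitz on each half-line, so $uL(u)$ is Lipschitz on $\mathbb R$ even if $L$ jumps at zero. Our condition also admits the corners of the Epanechnikov kernel.

Write $Dg(u)=\{ug(u)\}'=g(u)+ug'(u)$, taken to be zero where the derivative of $ug(u)$ does not exist. Define

$$H(u)=2\int\{K(v+u)+K(v-u)\}DK(v)\,dv,$$

$$H_j(d_ju)=2\int\{L_j(v+u)+L_j(v-u)\}DL_j(v)\,dv-2\{DL_j(u)+DL_j(-u)\}.$$

These are the functions of MMNS with terms collected. Let $\mathrm V(f'')=\operatorname{Var}f''(X_1)$, $\delta_1=1$ and $\delta_2=0$.

**Theorem 1 (MMNS).** *Under (A1) and (A2),*

$$n^{3/10}(\widehat h-\widetilde h)\to N(0,\sigma_1^2),\qquad n^{3/10}(\widehat h-h_0)\to N(0,\sigma_2^2)$$

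*in distribution, where*

$$\sigma_k^2=\frac4{25}c_1^{-2/5}c_2^{-3/5}R_{f''}^{-8/5}\,\mathrm V(f'')\,\delta_k+\frac1{50}c_1^{-7/5}c_2^{-3/5}R_{f''}^{-3/5}R_f\int\Psi_k^2, \tag{2}$$

$$\Psi_k=\delta_kH-\sum_{j=1}^Jw_j\frac{c_1}{c_{1,j}}H_j .$$

*Moreover $n^{3/10}(\widehat h_0-\widetilde h)\to N(0,\sigma_1^2)$ in distribution, with $H_J$ replaced by $0$ in (2).*

## Appendix

### Proof of Theorem 1

Constants $C$ depend only on $f$ and the kernels. Since $f''$ is bounded we may take $\alpha\le1$. Note that $0<R_{f''}<\infty$. Put

$$\check g(u)=g(-u),\quad g_h(u)=h^{-1}g(u/h),\quad Pg=\mathrm Eg(X_1),\quad P_ng=n^{-1}\sum_i g(X_i),\quad \nu=P_n-P .$$

Let $\rho=f*\check f$ be the density of $X_1-X_2$. Then $\rho(0)=R_f$ and $P(g_h*f)=\int g(u)\rho(hu)\,du$.

For bounded even $g$ define

$$\bar g(x,y)=g(x-y)-(g*f)(x)-(g*f)(y)+P(g*f),\qquad U(g)=n^{-2}\sum_{i\ne k}\bar g(X_i,X_k).$$

Rearranging gives Hoeffding's decomposition

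$$S(g):=n^{-2}\sum_{i\ne k}g(X_i-X_k)=U(g)+(1-n^{-1})(P+2\nu)(g*f). \tag{3}$$

Since $\mathrm E\bar g(x,X_1)=0$ for every $x$, terms of $U(g)$ belonging to different unordered pairs are uncorrelated. Also $\bar g(X_1,X_2)$ is an orthogonal projection of $g(X_1-X_2)$. Hence

$$\mathrm EU(g)^2\le2n^{-2}\,\mathrm Eg(X_1-X_2)^2\le Cn^{-2}\min(\|g\|_2^2,\|g\|_\infty^2). \tag{4}$$

In Steps 1–4, $L$ is one of the kernels and $Q$ is any of $\Delta_L$, $\mathrm M_L$ and, if $L(0)=0$, $\mathrm{CV}_L$.

**Step 1. One formula for the three derivatives.** Let $A=L*\check L$ and $G=A-L-\check L$. The integrated squared bias is

$$B(h)=\int(\mathrm E\widehat f_{h,L}-f)^2=P(G_h*f)+R_f .$$

Expanding the squares gives

$$\begin{aligned}
\Delta_L(h)&=R_L/(nh)+S(A_h)-2P_n(L_h*f)+R_f,\\
\mathrm{CV}_L(h)&=R_L/(nh)+S(G_h),\\
\mathrm M_L(h)&=R_L/(nh)+B(h)-n^{-1}P(A_h*f).
\end{aligned}\tag{5}$$

Suppose that $g$ has compact support and $ug(u)$ is Lipschitz. For $x\ne0$, the function $g_h(x)=x^{-1}\cdot(x/h)g(x/h)$ is locally Lipschitz in $h$, and $-h\,\partial_hg_h(x)=(Dg)_h(x)$ for almost every $h$. By Fubini's theorem the same rule holds after convolution with $f$ and under $P$.

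This applies to $L$ and $\check L$. It also applies to $A$ and $G$, because $uA=(uL)*\check L+L*(u\check L)$. That identity gives $DA=DL*\check L+L*D\check L$, so

$$H=2DA\ \text{ for }L=K,\qquad H_j(d_j\,\cdot)=2DG\ \text{ for }L=L_j. \tag{6}$$

The $X_i$ are almost surely distinct, so $Q$ is locally absolutely continuous. Differentiating (5) and then applying (3) yields

$$h\{B'(h)-Q'(h)\}=\frac{R_L}{nh}+2\nu(\phi_h*f)+U(\psi_h)+e(h), \tag{7}$$

where

$$(\phi,\psi)=\begin{cases}(DA-DL,\ DA)&\text{for }Q=\Delta_L,\\ (DG,\ DG)&\text{for }Q=\mathrm{CV}_L,\\ (0,0)&\text{for }Q=\mathrm M_L.\end{cases}$$

Here $e(h)=-n^{-1}(P+2\nu)(\psi_h*f)$ in the first two cases, and $e(h)=-n^{-1}P((DA)_h*f)$ in the third. The functions $DL$, $DA$ and $DG$ are bounded with compact support. Therefore $|e(h)|\le Cn^{-1}\min(1,h^{-1})$.

**Step 2. The minimizers tend to zero.** Since $\|g_h*f\|_\infty\le\|g\|_\infty/h$, formulas (4) and (7) give $\mathrm E|Q'(h)-B'(h)|\le Cn^{-1/2}h^{-2}$. So for each $h_1>0$,

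$$\mathrm E\sup_{h\ge h_1}\big|Q(h)-Q(h_1)-B(h)+B(h_1)\big|\le\int_{h_1}^\infty\mathrm E|Q'-B'|\to0. \tag{8}$$

The function $B$ is continuous, with $B(0+)=0$ and $B(\infty)=R_f>0$. It is positive on $(0,\infty)$. Indeed, $B(h)=0$ would mean $\check L_h*f=f$. The Fourier transform of $L$ would then equal $1$ near zero, contradicting $\mu_2(L)\ne0$.

Given $\eta>0$, choose $h_1<\eta$ with $B(h_1)<\inf_{h\ge\eta}B(h)$. By (8), $\inf_{h\ge\eta}Q(h)>Q(h_1)$ with probability tending to one. By (5), $Q(h)\to\infty$ almost surely as $h\downarrow0$ for fixed $n$. Hence, with probability tending to one, $Q$ has a minimizer $h_Q$ and all minimizers lie below $\eta$. As $\eta$ is arbitrary, the same holds with $\eta$ replaced by some deterministic sequence $\eta_n\to0$.

**Step 3. A pointwise expansion.** Put $m=\mu_2(L)$. The function $A$ is even, with $\mu_2(A)=2m$ and $\mu_4(A)=2\mu_4(L)+6m^2$. Integration by parts gives $\mu_l(Dg)=-l\mu_l(g)$. Consequently

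$$\mu_l(DG)=0\ \ (0\le l\le3),\qquad\mu_4(DG)=-24m^2,\qquad\mu_0(\phi)=\mu_1(\phi)=0 .$$

Also $\mu_2(\phi)=-2m$ for $Q=\Delta_L$, and $\mu_2(\phi)=0$ in the other two cases.

By (A2), we may put two derivatives on each factor of $\rho=f*\check f$. Thus $\rho^{(4)}(y)=\int f''(x+y)f''(x)\,dx$, which is $\alpha$-Hölder and equals $R_{f''}$ at zero. Taylor's formula now gives, uniformly in $h>0$ and $x$,

$$\begin{aligned}
hB'(h)&=-\int DG(u)\rho(hu)\,du=m^2R_{f''}h^4+O(h^{4+\alpha}),\\
2(\phi_h*f)(x)&=\mu_2(\phi)h^2f''(x)+O(h^{2+\alpha}).
\end{aligned}\tag{9}$$

Define

$$b=b_L=\Big(\frac{R_L}{m^2R_{f''}\,n}\Big)^{1/5},\quad\varepsilon=b^{1/2},\quad q(t)=\frac{nb}{R_L}Q(tb),\quad\kappa(t)=\frac1t+\frac{t^4}4-\frac54 .$$

Note that $nb^5$ is constant, and let $n$ be so large that $b\le1$. Substituting (9) into (7) at $h=tb$ gives

$$q'(t)=\kappa'(t)-\varepsilon Z(t)+r_0(t),$$

where

$$Z(t)=\frac{nb^{1/2}}{R_L}\big\{\mu_2(\phi)b^2t\,\nu(f'')+t^{-1}U(\psi_{tb})\big\},$$

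$$\mathrm E|r_0(t)|\le C\frac{nb}t\big\{(tb)^{4+\alpha}+n^{-1/2}(tb)^{2+\alpha}+n^{-1}\big\}\le Cb^\alpha(t^{3+\alpha}+t^{-1}).$$

Write $Z=Z(1)$. By (4), $Z=O_p(1)$. Applying (4) to $g=(t^{-1}\psi_t-\psi)_b$ gives

$$\mathrm E|Z(t)-Z|\le C\omega(t),\qquad\omega(t)=|t-1|+\|t^{-1}\psi_t-\psi\|_2 .$$

Here $\omega(t)\le C(t+t^{-3/2})$. Also $\omega(t)\to0$ as $t\to1$, by continuity of dilation in $L^2$. We conclude that

$$q'(t)=\kappa'(t)-\varepsilon Z+r(t),\qquad\mathrm E|r(t)|\le C\big\{\varepsilon\omega(t)+b^\alpha(t^{3+\alpha}+t^{-1})\big\}. \tag{10}$$

**Step 4. Expansion of the minimizer.** We have $\kappa(1)=\kappa'(1)=0$. By the arithmetic–geometric mean inequality, $\kappa''(t)=2t^{-3}+3t^2\ge5=\kappa''(1)$. Thus $\kappa(t)\ge\frac52(t-1)^2$, and $\kappa$ is monotone on each side of $1$.

Enlarge $\eta_n$ if necessary so that $T=\eta_n/b\ge2$, and put

$$\Gamma=\int_0^T\frac{|r(t)|}{\varepsilon^2+\kappa(t)}\,dt .$$

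Fix $0<\zeta<1/2$. On $|t-1|\le\zeta$ we use $\int\varepsilon\{\varepsilon^2+(t-1)^2\}^{-1}dt\le\pi$. Elsewhere $\kappa(t)$ is at least a positive multiple, depending on $\zeta$, of $t^{-1}+t^4$, and

$$\int_0^\infty\frac{t+t^{-3/2}}{t^{-1}+t^4}\,dt<\infty,\qquad\int_0^T\frac{t^{3+\alpha}+t^{-1}}{t^{-1}+t^4}\,dt\le CT^\alpha .$$

Therefore (10) gives

$$\mathrm E\Gamma\le C\Big\{\sup_{|t-1|\le\zeta}\omega(t)+b^{\alpha-1/2}\Big\}+C_\zeta(\varepsilon+\eta_n^\alpha).$$

Let $n\to\infty$ and then $\zeta\to0$. Since $\alpha>1/2$, we get $\mathrm E\Gamma\to0$.

Now integrate (10) from $1$ to $t=1+\varepsilon s$ and use (1). With $\kappa_n(s)=\varepsilon^{-2}\kappa(1+\varepsilon s)$, this gives

$$\big|\varepsilon^{-2}\{q(1+\varepsilon s)-q(1)\}-\kappa_n(s)+Zs\big|\le\Gamma\{1+\kappa_n(s)\} \tag{11}$$

simultaneously for all $s$ with $0<1+\varepsilon s\le T$. Here $\kappa_n(s)\ge\frac52s^2$, and $\kappa_n(s)\to\frac52s^2$ uniformly on bounded sets.

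Write $h_Q=b(1+\varepsilon\widehat s)$. With probability tending to one, $h_Q\le\eta_n$ and $\Gamma\le1/2$. On that event, $q(1+\varepsilon\widehat s)\le q(1)$ and (11) imply

$$\tfrac54\widehat s^{\,2}\le|Z||\widehat s|+\tfrac12 .$$

Hence $\widehat s=O_p(1)$. For any random $s=O_p(1)$, (11) shows that

$$\varepsilon^{-2}\{q(1+\varepsilon s)-q(1)\}=\tfrac52(s-Z/5)^2-Z^2/10+o_p(1).$$

The left side is no larger at $s=\widehat s$ than at $s=Z/5$. So $\widehat s=Z/5+o_p(1)$, that is,

$$\frac{h_Q}{b}-1=\frac{nb}{5R_L}\big\{\mu_2(\phi)b^2\nu(f'')+U(\psi_b)\big\}+o_p(n^{-1/10}). \tag{12}$$

**Step 5. A central limit theorem.** From now on $b=b_K=\beta n^{-1/5}$, where $\beta^5=c_1/(c_2R_{f''})$. For bounded, even, compactly supported $\Psi$, put $W(\Psi)=nb^{-1/2}U(\Psi(\cdot/b))$. We show that for every bounded $a$ with $Pa=0$,

$$n^{1/2}\nu(a)+W(\Psi)\to N(0,\,Pa^2+2R_fR_\Psi)\quad\text{in distribution.} \tag{13}$$

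We use the following form of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Let $Y_1,\dots,Y_n$, which may depend on $n$, be martingale differences for $\mathcal F_i=\sigma(X_1,\dots,X_i)$. Suppose that $\sum_i\mathrm EY_i^4\to0$ and that $\sum_i\mathrm E(Y_i^2\mid\mathcal F_{i-1})$ converges in probability to a constant $\sigma^2\ge0$. Then $\sum_iY_i\to N(0,\sigma^2)$ in distribution.

Let $g=2b^{-1/2}\Psi(\cdot/b)$ and $\gamma=\bar g$. The left side of (13) is the sum of the martingale differences

$$Y_i=n^{-1/2}a(X_i)+n^{-1}\sum_{k<i}\gamma(X_k,X_i).$$

Since $\||g|*f\|_\infty\le Cb^{1/2}$, we have $\gamma(x,y)=g(x-y)+O(b^{1/2})$ uniformly. Also $\mathrm Eg(X_1-X_2)^2=4\int\Psi(u)^2\rho(bu)\,du$. Hence

$$|\gamma|\le Cb^{-1/2},\qquad\sup_x\mathrm E|\gamma(x,X_1)|\le Cb^{1/2},\qquad\mathrm E\gamma(X_1,X_2)^2\to4R_fR_\Psi. \tag{14}$$

Given $X_i$, the terms $\gamma(X_k,X_i)$, $k<i$, are independent and centered. By (14), their conditional second and fourth moments are at most $C$ and $C/b$. Therefore

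$$\sum_i\mathrm EY_i^4\le C\{n^{-1}+n^{-3}(n/b+n^2)\}\to0 .$$

Next put $\lambda(x)=\mathrm E\{\gamma(x,X_1)a(X_1)\}$ and $\Lambda(x,y)=\mathrm E\{\gamma(x,X_1)\gamma(y,X_1)\}$. Then

$$\sum_i\mathrm E(Y_i^2\mid\mathcal F_{i-1})=Pa^2+\frac2{n^{3/2}}\sum_k(n-k)\lambda(X_k)+\frac1{n^2}\sum_{k,l}\{n-\max(k,l)\}\Lambda(X_k,X_l).$$

By (14), $|\lambda|\le Cb^{1/2}$, $|\Lambda|\le C$ and $\mathrm E|\Lambda(X_1,X_2)|\le Cb$. In particular $\mathrm E\Lambda(X_1,X_2)^2\le Cb$.

Now $P\lambda=0$, and $\mathrm E\Lambda(x,X_1)=0$ for every $x$. So the sum over $k$ and the off-diagonal part of the double sum, with their normalizations, have mean zero and variance $O(b)$. The diagonal part has variance $O(n^{-1})$ and mean $\frac{n-1}{2n}\mathrm E\gamma(X_1,X_2)^2\to2R_fR_\Psi$. This proves (13).

**Step 6. Conclusion.** Note that $b_{L_j}=d_jb$. Apply (12) to $\mathrm M_K$, $\Delta_K$ and $\mathrm{CV}_{L_j}$, and use (6). Up to terms $o_p(n^{-3/10})$,

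$$h_0=b,\qquad\widetilde h=b+\frac{b^{3/2}}{10c_1}\big\{W(H)-4\mu_2(K)\beta^{5/2}n^{1/2}\nu(f'')\big\},\qquad\frac{\widehat h_j}{d_j}=b+\frac{b^{3/2}}{10c_{1,j}}W(H_j).$$

The weights sum to one and $W$ is linear. Hence $n^{3/10}(\widehat h-\widetilde h)$, for $k=1$, and $n^{3/10}(\widehat h-h_0)$, for $k=2$, equal

$$\frac{\beta^{3/2}}{10c_1}\big\{4\delta_k\mu_2(K)\beta^{5/2}n^{1/2}\nu(f'')+W(-\Psi_k)\big\}+o_p(1).$$

By (13), the limit is centered normal with variance

$$\frac{\beta^3}{100c_1^2}\Big\{16\,\delta_kc_2\beta^5\,\mathrm V(f'')+2R_f\int\Psi_k^2\Big\}.$$

Substituting $\beta^5=c_1/(c_2R_{f''})$ gives (2). Finally, the expansion of $h_0$ is that of $\widehat h_J/d_J$ with $H_J$ replaced by $0$. This gives the statement about $\widehat h_0$. ∎
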